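# Reorthogonalization Against a Poorly Orthonormal Basis and the Long-Term Stability of Gram-Schmidt QR Updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the error analysis of Gram-Schmidt reorthogonalization due to Daniel, Gragg, Kaufman and Stewart. Let $Q$ be $m\times n$ with $m>n$, and let $\epsilon=\|Q^TQ-I\|$. Their convergence proof needs $\epsilon<0.3$. Up to terms that vanish with the unit roundoff, we obtain the exact ranges: $\epsilon<1$ for the iteration, and $\epsilon<(m-n)/(m+n-2)$ for their restart vector. We then show that the hypothesis on $\epsilon$ sustains itself under their QR updates, provided the rows are replaced regularly, restart vectors are suitably chosen, and the precision is sufficient. For a sliding window of $m$ rows, an initial loss $\epsilon<1$ decays geometrically and thereafter remains $O(mn)$ times the error bound for one update. This holds for any number of updates and for data of any rank or condition. The factor $mn$ is optimal for worst-case perturbations.

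**1. Introduction.** The algorithms of Daniel, Gragg, Kaufman and Stewart [3] update a factorization $A=QR$, with $Q\in\mathbf R^{m\times n}$, under changes of rows, of columns, and of rank one. They rest on the iteration $v\leftarrow v-QQ^Tv$. Theorem 4.1 of [3] estimates one floating point pass of this iteration in terms of a bound $\epsilon$ for the loss of orthogonality
$$\epsilon(Q)\equiv\|Q^TQ-I\|.$$
Convergence is then deduced under four "$\tau$-conditions", the second of which forces $\epsilon<1/(2+\sqrt2)<0.3$. Two questions remain. How large may $\epsilon$ really be? And, since every update adds rounding errors to $Q$, for how long does the hypothesis on $\epsilon$ stay true?

We answer the first question, and answer the second when the rows of $A$ are continually replaced. Our Theorem 4.1 replaces the three one-pass inequalities of [3] by three closed-form inequalities for any number of passes. They hold for all $\epsilon<1$, apart from a margin at rounding level. Theorem 4.3 shows that the restart vector of [3] has the exact threshold $(m-n)/(m+n-2)$.

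Theorem 5.1 shows that a bound on $\epsilon$ need be assumed only once. For example, let a window of $m$ rows slide over arbitrary data, and fix $d>0$. Suppose that $\epsilon(Q_0)\le1-2d$, that the unit roundoff is small enough in terms of $m,n,d$, and that restarts are made as described in Section 4. Then after $k$ replacements of the window
$$\epsilon(Q)\le\Big(1-\frac{4d}{5(n+1)}\Big)^k\epsilon(Q_0)+\frac{12m(n+1)}{d^{3/2}}\,\eta, \tag{1.1}$$
where $\eta$ bounds the rounding error of one update. No refactorization or forgetting factor is used. For fixed $d$, both the rate and the factor $mn$ are of the right order (Theorem 6.1).

Reorthogonalization has been much studied since [3]. Ruhe [12] identified it with a stationary iteration on the normal equations, which explains the range $\epsilon<1$ in exact arithmetic. The "twice is enough" argument of Kahan and Parlett [11] and the work of Hoffmann [9] concern a basis that is already nearly orthonormal. Giraud, Langou, Rozložník and van den Eshof [6] prove that two passes suffice to factor a matrix of full numerical rank. The recent Householder method of He and Shao [7] needs no rank condition, but its analysis assumes $\epsilon\ll1$, and its bound for the orthogonality of the new vectors contains $\epsilon$ as a term.

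The closest work on updating is that of Yoo and Park [15], Barlow, Smoktunowicz and Erbay [2], and Barlow [1]. They treat row deletion when $Q$ is not exactly orthonormal, and [1], [2] bound the errors after a downdate. A decrease of the errors during row deletion was already observed in Experiment 2 of [3]; see also the experiments in [1]. For sequences of updates and downdates of a triangular factor, Stewart's bounds [14] grow with the number of steps, while his uniform bound [13] relies on exponential damping of the data. Growth of the loss of orthogonality with the number of steps is also the working estimate in the recent paper [4]. We know of no earlier bound of the form (1.1).

Our principal tools are two linear functionals that decouple the errors of the iteration, and a trace argument. The latter shows that the range of $Q$ cannot move onto a new set of rows without shedding a definite fraction of the old error. Sections 2 and 3 describe the algorithms. Section 4 analyzes the orthogonalization process, Section 5 the propagation of errors, and Section 6 gives the extremal example.

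Norms are Euclidean or spectral. $P$ is the orthogonal projector onto the range of $Q$, and $P^\perp=I-P$. We use the standard model of floating point arithmetic with unit roundoff $\delta$, without overflow or underflow. In Sections 4 and 5 the constants in $O(\cdot)$ are absolute.

**2. The Gram-Schmidt Process, With Restarting.** Let $m>n$. Given $v$, we want $q$, $r$ and $\rho$ with
$$v=Qr+q\rho,\qquad Q^Tq=0,\qquad\|q\|=1$$
to working accuracy. Starting from $v^0=v$, a *pass* computes
$$s^{k+1}=\mathrm{fl}(Q^Tv^k),\qquad v^{k+1}=\mathrm{fl}(v^k-Qs^{k+1}). \tag{2.1}$$
An exact pass fixes $P^\perp v^k$ and multiplies the length of $Pv^k$ by at most $\epsilon(Q)$. So if $\epsilon(Q)<1$ we expect the iterates to become either nearly orthogonal to $Q$ or negligible. In the second case $q$ must come from some other vector $z$.

The following process has two parameters. The number $\alpha$ is the accuracy of a pass, specified in Section 4, and $d$ is a margin by which $\epsilon(Q)$ falls short of one.

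> Put $r=0$. For $k=0,1,2,\dots$:
>
> (i) if $\|v^k\|\le\alpha\|v\|$, *restart*;
>
> (ii) compute $s^{k+1}$; if $\|s^{k+1}\|<(6\alpha/d)\|v^k\|$, *accept* $\rho=\|v^k\|$, $q=v^k/\rho$, and stop;
>
> (iii) compute $v^{k+1}$ and add $s^{k+1}$ to $r$.
>
> To restart, keep $r$, put $\rho=0$, and obtain $q$ by running the loop on a *restart vector* $z$, omitting (i) and leaving $r$ and $\rho$ unchanged.

This is the process of [3] with a simpler acceptance test, and with the negligible remainder discarded at a restart. The restart vector in [3] is the axis vector $e_l$ belonging to a shortest row of $Q$.

**3. The Updating Algorithms.** We give each row a permanent label that is never reused, and regard $A$ and $Q$ as having zero rows at all absent labels. Computations involve only the rows present. Whenever the process of Section 2 is called, there must be more rows than columns.

Each algorithm of [3] forms two factors $X$ and $S$ and replaces them by $XW$ and $W^TS$, where $W$ is a product of at most $2n$ Givens matrices. We write $y=\binom r\rho$ for the coefficients returned by the process, and $Q',R'$ for the new factors.

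*Inserting a Row.* For a row $a^T$ with label $j$, take $X=(Q,e_j)$ and $S=\binom R{a^T}$. Then $W^TS=\binom{R'}0$, and $Q'$ is $XW$ without its last column.

*Deleting a Column.* Take $X=Q$, let $S$ be $R$ without that column, and finish in the same way.

*Rank One Updates.* For $A+vu^T$, apply the process to $v$. Take $X=(Q,q)$ and $S=\binom R0+yu^T$, and finish in the same way.

*Inserting a Column.* Apply the process to the new column $v$. Take $X=(Q,q)$, and let $S$ be $\binom R0$ with the column $y$ inserted. Then $Q'=XW$ and $R'=W^TS$.

*Deleting a Row.* For the row with label $i$, apply the process to $v=e_i$. Take $X=(Q,q)$ and $S=\binom R0$, and choose $W$ so that $W^Ty=\tau e_{n+1}$. The last column of $XW$ is $Xy/\tau=e_i/\tau$. Removing this column and row $i$ gives $Q'$, and removing the last row of $W^TS$ gives $R'$. Here $W$ is determined from $y$, as in the procedure *deleterow* of [3], and not from the $i$th row of $X$. The importance of this choice was pointed out in [2].

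Thus the orthogonal factor undergoes only four kinds of *move*:

- *bordering:* $X\to(X,q)$, where $q$ is a unit vector orthogonal to the range of $X$;
- *mixing:* $X\to XW+\Delta$, where $W$ is orthogonal;
- *dropping:* $(Y,w)\to Y$;
- *elimination:* $(Y,e_i/\tau)\to(I-e_ie_i^T)Y$.

In exact arithmetic $\Delta=0$. We shall see that all rounding errors in $Q'$ can be charged to $\Delta$.

**4. Error Analysis of the Orthogonalization Process.** For $\epsilon(Q)<1$, write a computed pass as
$$s=Q^Tv+c,\qquad v'=v-Qs+g.$$
Let $\delta\le\alpha\le\mu$ be constants such that
$$2\|c\|+\|g\|\le\alpha\|v\|+(\mu-\alpha)\|Pv\|. \tag{4.1}$$
The bounds for matrix by vector products in [3, Lemma 4.1 and its applications] give (4.1), for $m\delta\le1$, with $\mu=\alpha+O(n\delta)$. Here $\alpha=O(\delta)$ if inner products are accumulated in double precision, and $\alpha=O(m\delta)$ otherwise. Without changing these orders, we may suppose that lengths are computed with relative error at most $\alpha$, and squared lengths of rows of $Q$ with relative error at most $\mu/3$.

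**THEOREM 4.1.** *Let $\epsilon(Q)\le\epsilon$, and suppose that*
$$\chi\equiv\epsilon+2\mu\le1-d,\qquad d\ge2\mu.$$
*Then for every $v^0$ and every $k\ge0$ the iterates* (2.1) *satisfy:*

1. $\|Pv^k\|\le\chi^k\|Pv^0\|+(2\alpha/d)\|P^\perp v^k\|$;
2. $\|P^\perp v^k\|\ge(1-2\alpha)^k\big[\|P^\perp v^0\|-(2\mu/d)\|Pv^0\|\big]$;
3. $\|v^k\|\le(1+\mu)^k\|v^0\|$.

*Proof.* Consider one pass, and put $\xi=\|Pv\|$ and $\zeta=\|P^\perp v\|$. We have $v'=(I-QQ^T)v+h$ with $h=g-Qc$. Since $\|Q\|\le\sqrt2$, (4.1) gives
$$\|h\|\le\mu\xi+\alpha\zeta\quad\text{and}\quad\|h\|\le\mu\|v\|.$$
The matrix $I-QQ^T$ maps the range of $Q$ into itself with norm at most $\epsilon$, and is the identity on the orthogonal complement. This proves 3, and gives
$$\xi'\le(\epsilon+\mu)\xi+\alpha\zeta,\qquad\zeta'\ge(1-\alpha)\zeta-\mu\xi.$$

Put $\beta=2\alpha/d\le1$. Since $\beta(1-\alpha-\chi)\ge\beta d/2=\alpha$,
$$\xi'-\beta\zeta'\le(\epsilon+\mu+\beta\mu)\xi-[\beta(1-\alpha)-\alpha]\zeta\le\chi(\xi-\beta\zeta).$$
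Iterating gives 1.

Put $\gamma=2\mu/d\le1$. Since $\gamma(1-2\alpha-\epsilon-\mu)\ge\gamma(d-\alpha)\ge\mu$,
$$\zeta'-\gamma\xi'\ge(1-\alpha-\gamma\alpha)\zeta-[\mu+\gamma(\epsilon+\mu)]\xi\ge(1-2\alpha)(\zeta-\gamma\xi).$$
Iterating gives 2. ∎

A suitable $d$ exists whenever $\epsilon\le1-4\mu$. Neither the range nor the rate can be improved beyond rounding level. In exact arithmetic, $Q=(1+\epsilon)^{1/2}e_1$ gives $Pv^k=(-\epsilon)^kPv^0$.

Call a vector $z\neq0$ *admissible* if
$$\|P^\perp z\|\ge(4\mu/d)\|z\|.$$
For fixed $d$, this asks only that its distance from the range of $Q$ exceed the rounding level. By comparison, the convergence criterion of [3] requires at least $\|Q^Tz\|<(1+\epsilon)^{-1/2}\|z\|$.

**THEOREM 4.2.** *Under the hypotheses of Theorem* 4.1, *let $\ell$ be an integer with $\chi^\ell\le\alpha^2/2$, and suppose that $100\ell\mu\le1$. If the restart vector is admissible, then for every $v$ the process stops within $2\ell+2$ passes, and*
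$$\|Q^Tq\|\le10\alpha/d,\qquad\big|\|q\|-1\big|\le3\alpha,\qquad\|v-Qr-q\rho\|\le3\ell^2\mu\|v\|. \tag{4.2}$$
*If $v$ is itself admissible, no restart occurs.*

*Proof.* As $\delta\le\alpha\le0.01$, rounding changes the ratio of the two sides of either test by less than a factor $1.1$.

Suppose a loop reaches $k=\ell$ with $\|v^\ell\|\ge\alpha\|v^0\|/2>0$. Theorem 4.1.1 gives $\|Pv^\ell\|\le(3\alpha/d)\|v^\ell\|$. By (4.1),
$$\|s^{\ell+1}\|\le(\sqrt2+\mu/2)\|Pv^\ell\|+\alpha\|v^\ell\|/2\le(5\alpha/d)\|v^\ell\|,$$
so $v^\ell$ is accepted. Hence the first loop accepts or restarts by $k=\ell$. If $v^0$ is admissible, Theorem 4.1.2 gives $\|v^k\|\ge1.9\alpha\|v^0\|$ for $k\le\ell$. A loop begun on such a vector therefore accepts by $k=\ell$, without restarting.

An accepted vector satisfies $\|s^{k+1}\|\le(6.6\alpha/d)\|v^k\|$. We have $\|Pv^k\|\le d^{-1/2}\|Q^Tv^k\|$ and $\mu/(2\sqrt d)\le0.04$, so (4.1) yields $\|Q^Tv^k\|\le(7.4\alpha/d)\|v^k\|$. The computed $q$ is $v^k+e$ divided by the computed length of $v^k$, where $\|e\|\le\delta\|v^k\|$. The first two bounds follow.

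Let the first loop end at index $k\le\ell$. Then
$$v=v^k+Q\sum_{j=1}^ks^j-\sum_{j=1}^kg^j.$$
By Theorem 4.1.3, $\|g^j\|\le1.02\mu\|v\|$ and $\|s^j\|\le1.5\|v\|$. The error in summing the $s^j$, after multiplication by $Q$, is thus at most $2.2\ell(\ell-1)\delta\|v\|$. Whether the loop accepts or restarts, $\|v^k-q\rho\|\le1.1\alpha\|v\|$. These contributions total at most $3\ell^2\mu\|v\|$. ∎

It remains to find admissible restart vectors. We first determine when the choice made in [3] works.

**THEOREM 4.3.** *Let $m>n$, let $l$ be the index of a row of $Q$ of least computed length, and put*
$$\epsilon^*=\frac{m-n}{m+n-2}.$$

1. *If $\epsilon(Q)+\mu+32\mu^2/d^2\le\epsilon^*$, then $e_l$ is admissible.*
2. *If $n\ge2$, $\epsilon^*<\epsilon<1$, and $\delta$ is small enough, there is a floating point matrix $Q$ with $\epsilon(Q)\le\epsilon$ for which every computed iterate begun from $e_l$ lies in the range of $Q$.*

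*Proof.* For 1, put $\epsilon=\epsilon(Q)$ and $\pi=e_l^TPe_l$. In the semidefinite order, $(1-\epsilon)P\preceq QQ^T\preceq(1+\epsilon)P$. Since $\operatorname{tr}P=n$,
$$(m-1)(1-\epsilon)\pi\le(m-1)\|Q^Te_l\|^2\le(1+\mu)\sum_{i\ne l}\|Q^Te_i\|^2\le(1+\mu)(1+\epsilon)(n-\pi).$$
With $\epsilon'=\epsilon+\mu<1$ this implies $(m-1)(1-\epsilon')\pi\le(1+\epsilon')(n-\pi)$. Therefore
$$\|P^\perp e_l\|^2=1-\pi\ge\frac{(m+n-2)(\epsilon^*-\epsilon')}{m-(m-2)\epsilon'}\ge\frac{\epsilon^*-\epsilon'}2\ge\frac{16\mu^2}{d^2}.$$

For 2, the Schur-Horn theorem [10] provides an orthogonal projector of order $m-1$ and rank $n-1$ with constant diagonal. Write it as $UU^T$ with $U^TU=I$. Choose $\epsilon^*<\epsilon'<\epsilon$ and put
$$Q=\begin{pmatrix}(1-\epsilon')^{1/2}&0\\0&(1+\epsilon')^{1/2}U\end{pmatrix}.$$
The inequality $\epsilon'>\epsilon^*$ says that $1-\epsilon'<(1+\epsilon')(n-1)/(m-1)$, so the first row is strictly the shortest. For small $\delta$, the relations $l=1$ and $\epsilon(Q)<\epsilon$ survive rounding. The zero blocks make every computed iterate a multiple of $e_1$. ∎

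*Applications.* Suppose $\epsilon(Q)\le\epsilon$ and the numerical hypotheses of Theorem 4.2 hold. Each of the following *restart rules* then guarantees (4.2).

a. *The Shortest Row.* Take $z=e_l$, provided $\epsilon+\mu+32\mu^2/d^2\le\epsilon^*$.

b. *The Discarded Column.* If $Q$ has just been obtained by dropping $w$ from $(Q,w)$, take $z=w$. If $\epsilon((Q,w))\le1-d$, then $\|P^\perp w\|\ge\sqrt d$ and $\|w\|\le\sqrt2$. So $w$ is admissible when $32\mu^2\le d^3$. In a sliding window each deletion follows an insertion, and this vector is available at no cost.

c. *Several Axis Vectors.* Try $n+1$ distinct axis vectors in turn, abandoning each after $\ell+1$ passes. Since $\operatorname{tr}P=n$, one of them has $\|P^\perp e_i\|^2\ge1/(n+1)$, and it is admissible when $16(n+1)\mu^2\le d^2$. The bounds on $q$ came from the acceptance test alone, so they hold for whichever trial succeeds. A restart may now cost up to $n+1$ times as much.

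**5. The Propagation of Errors.** We now consider sequences of updates. Let $n\ge1$ bound the number of columns, and let $\alpha$ and $\mu$ be valid for all the dimensions that occur. Fix $\hat\epsilon\ge0$, $d>0$ and an integer $\ell$ with
$$\hat\epsilon+2\mu\le1-d,\qquad(\hat\epsilon+2\mu)^\ell\le\alpha^2/2.$$
Put
$$\eta=C\eta_0,\qquad\eta_0=\ell^2\mu+\mu d^{-3/2}+n^{3/2}\delta,$$
where $C\ge100$ is a sufficiently large absolute constant.

For fixed $d$ one may take $\ell$ of order $\log(1/\alpha)$. If $\hat\epsilon+2\mu\le\alpha^{1/2}\le1/2$, one may take $\ell=5$ and $d=1/2$. With accumulated inner products this gives $\eta=O(n^{3/2}\delta)$.

**LEMMA 5.1 (ON ONE UPDATE).** *Suppose that $\epsilon(Q)\le\hat\epsilon$, that $\eta\le1/20$, and that the process, if called, returns with* (4.2). *Then the computed $Q'$ arises from $Q$ by the same kinds of moves as in exact arithmetic, with one mixing, for which $\|\Delta\|\le\eta$. Moreover*
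$$A'-Q'R'=\tilde F+\Gamma,\qquad\|\Gamma\|\le\eta(\|R\|+\|R'\|),$$
*where $\tilde F$ is $A-QR$ with any deleted row or column removed, and with zeros in any inserted one.*

*Proof.* We use the standard analysis of Givens transformations [8, Section 19.6]. If $k$ of them are computed and applied, and $k\delta$ is small, there is an exactly orthogonal $W$ such that each transformed vector $x$ emerges as $W^T(x+\Delta x)$ with $\|\Delta x\|=O(k\delta)\|x\|$. This includes the vectors in which zeros are introduced.

Let $X$ and $S$ be formed exactly from the computed $q$ and $y$, and put $\nu=\|R\|+\|S\|$. We have $\|X\|\le2$. Apply the quoted result to the rows of $X$ and the columns of $S$. The computed products are
$$Z=XW+O(\eta_0),\qquad\hat S=W^TS+O(\eta_0\nu).$$
In a rank one update the first sweep acts on $\binom R0$ and $y$ separately. The estimate still holds, because $\|y\|\|u\|\le\nu$.

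If the process was called, let $q^\circ=P^\perp q/\|P^\perp q\|$. By (4.2), $\|Pq\|\le10\alpha d^{-3/2}$, so
$$\|q-q^\circ\|\le2\|Pq\|+3\alpha=O(\eta_0).$$
We border by $q^\circ$ and charge the difference to $\Delta$. Also $v=Xy+f$ with $\|f\|\le3\eta_0\|v\|$, whence $\|v\|\le3\|y\|$.

In a row deletion $W^T(y+\Delta y)=\tau e_{n+1}$, with $|\tau|\ge\|y\|/2\ge1/6$. Hence
$$XWe_{n+1}=(e_i-f+X\Delta y)/\tau=e_i/\tau+O(\eta_0).$$
The last column of $Z$ is discarded, so we may redefine it to be exactly $e_i/\tau$. The final move is then an elimination. This proves the first assertion.

In every case $Q'R'=Z\hat S$, with row $i$ removed in a row deletion, and $Z\hat S=XS+O(\eta_0\nu)$. Apart from that removal, $XS$ is the exact update of the matrix $QR$, except for an error $f$ in an inserted column or $fu^T$ in a rank one update. These errors are $O(\eta_0\nu)$, since $\|v\|\le3\|y\|$. Finally, $\|S\|=\|R\|$ in a row deletion, and $\|S\|\le\|R'\|+O(\eta_0\nu)$ otherwise. Thus $\nu=O(\|R\|+\|R'\|)$. ∎

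Call a run of consecutive updates an *epoch* if no row present at its beginning is present at its end. The *excess* of an epoch is the number of rows both inserted and deleted during it, plus the number of its column deletions and rank one updates.

**LEMMA 5.2 (ON ONE EPOCH).** *Let an epoch have at most $L$ updates and excess at most $N$, and put $M=n+N+1$. Let its updates consist of moves as in Lemma* 5.1, *and let $\epsilon_0$ and $\epsilon_1$ be the initial and final losses of orthogonality. Suppose that*
$$\epsilon_0+3L\eta\le1-d,\qquad20L\eta\le\sqrt d.$$
*Then a mixing increases the loss by at most $3\eta$, no other move increases it, and*
$$\epsilon_1\le\Big(1-\frac{4d}{5M}\Big)\epsilon_0+\frac{3L\eta}{\sqrt d}.$$

*Proof. Step 1: single moves.* Let $G$ be the Gram matrix of the current matrix. Bordering replaces $G$ by $\operatorname{diag}(G,1)$, and dropping replaces it by its leading block. Elimination replaces it by $Y^TY-Y^Te_ie_i^TY$. This is the Schur complement of the last diagonal entry of $G$, so its inverse is the leading block of $G^{-1}$. By interlacing, none of these moves increases $\|G-I\|$. A mixing increases it by at most $2\sqrt2\eta+\eta^2\le3\eta$. By induction, every matrix in the epoch has singular values in $[\sqrt d,\sqrt2]$.

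*Step 2: a trace bound.* Let $J$ be the set of rows present at the end, and let $\Pi$ be the coordinate projector onto $J$. Every row in $J$ is inserted during the epoch and is not deleted in it. Follow the quantity $\varphi=\operatorname{tr}(\Pi P)$, where $P$ projects onto the range of the current matrix. It begins at $0$ and ends at a value at most $n$. The moves change it as follows.

- Bordering by $q$ adds $\|\Pi q\|^2$.
- Dropping subtracts at most $1$.
- Elimination subtracts $e_ie_i^T$ from $P$. Since $i\notin J$, it leaves $\varphi$ unchanged.
- A mixing $X'=XW+\Delta$ preserves the rank, so $\|P'-P\|=\|(I-P)P'\|=\|(I-P)\Delta X'^{+}\|\le\eta/\sqrt d$. As $P'-P$ has rank at most $2(n+1)$, all the mixings together change $\varphi$ by at most $(n+1)/10$.

The borderings by $e_j$ that insert the rows $j\in J$ contribute $|J|$. There are at most $|J|+N$ droppings. If $K$ denotes the sum of $\|\Pi q\|^2$ over all *other* borderings, it follows that $K\le n+N+(n+1)/10$. Hence
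$$1+K\le1.1M. \tag{5.1}$$

*Step 3: tracing the error backwards.* Take a unit eigenvector of the final Gram matrix whose eigenvalue $\lambda$ has $|\lambda-1|=\epsilon_1$. Starting from it and going backwards, we attach a coefficient vector $b$ to each matrix $X$ of the epoch, and put $x=Xb$. With primes denoting quantities after a move, the rules are these.

- For a bordering, write $b'=\binom b\sigma$. Then $x'=x+\sigma q$.
- For a mixing, put $b=Wb'$. Then $x'=x+\Delta b'$.
- For a dropping, put $b=\binom{b'}0$. Then $x'=x$.
- For an elimination, put $b=\binom{b'}\omega$. If $\lambda\ge1$, take $\omega=0$, so that $x'=(I-e_ie_i^T)x$. If $\lambda<1$, take $\omega=-\tau e_i^TYb'$, so that $x'=x$.

If $\lambda\ge1$, then $\|b\|\le1$ and $\|x\|\le\sqrt2$ throughout. If $\lambda<1$, then going backwards $\|x\|$ can grow only at a mixing, and there by a factor at most $1+\eta/\sqrt d$. In that case $\|x\|\le1.1\sqrt\lambda$ throughout. In both cases
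$$\|b\|\le1.1\sqrt{\lambda/d}, \tag{5.2}$$
and a mixing changes $\|x\|^2$ by at most $\eta\|b\|(\|x\|+\|x'\|)\le3\eta/\sqrt d$.

Let $\psi=\pm(\|x\|^2-\|b\|^2)$, with the plus sign if $\lambda\ge1$ and the minus sign otherwise. Its final value is $\epsilon_1$. Bordering and dropping leave $\psi$ unchanged, a mixing adds at most $3\eta/\sqrt d$, and an elimination gives $\psi'\le\psi-\omega^2$. At the beginning of the epoch
$$\psi\le\epsilon_0\|b\|^2=\epsilon_0\Big(1-\sum\sigma^2+\sum\omega^2\Big),$$
the sums being over all borderings and all eliminations respectively. Since $\epsilon_0\le1$, the terms in $\omega$ may be discarded, and
$$\epsilon_1\le\epsilon_0\Big(1-\sum\sigma^2\Big)+3L\eta/\sqrt d. \tag{5.3}$$

*Step 4: a lower bound for $\sum\sigma^2$.* At the beginning $\Pi x=0$. At the end $\Pi x=x$ has length $\sqrt\lambda$. Dropping and elimination do not change $\Pi x$. By (5.2), the mixings change it by at most $0.055\sqrt\lambda$ in all. A bordering adds $\sigma\Pi q$, and the vectors $e_j$, $j\in J$, are orthonormal. Two applications of the Cauchy-Schwarz inequality give
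$$0.945\sqrt\lambda\le\Big(\sum_{j\in J}\sigma_j^2\Big)^{1/2}+K^{1/2}\Big(\sum_{\rm other}\sigma^2\Big)^{1/2}\le(1+K)^{1/2}\Big(\sum\sigma^2\Big)^{1/2}.$$
By (5.1) and $\lambda\ge d$, we have $\sum\sigma^2\ge4d/(5M)$. Substitution in (5.3) finishes the proof. ∎

**THEOREM 5.1.** *Let $Q_t,R_t$ be the computed factors of $A_t$ after $t$ updates of the kinds in Section* 3. *Suppose the sequence divides into consecutive epochs, each with at most $L$ updates and excess at most $N$. Let each restart follow one of the rules* a, b, c *of Section* 4, *rule* a *being used only when its proviso holds with $\epsilon=\hat\epsilon$ for the current dimensions. Put*
$$M=n+N+1,\qquad\epsilon_\infty=6ML\eta/d^{3/2},$$
*and assume that $\epsilon(Q_0)+\epsilon_\infty\le\hat\epsilon$. Then, whatever the rank or condition of the matrices $A_t$:*

1. *every call of the process terminates with* (4.2);
2. *once $k\ge0$ epochs have been completed,*
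$$\epsilon(Q_t)\le\Big(1-\frac{4d}{5M}\Big)^k\epsilon(Q_0)+\epsilon_\infty;$$
3. *once the first epoch has been completed, whatever the initial residual,*
$$\|A_t-Q_tR_t\|\le4L\eta\max\{\|R_s\|:\ s\ge0,\ t-2L\le s\le t\}.$$

*Proof.* From $\epsilon_\infty\le1-d$ and $M\ge2$ we get $L\eta\le\sqrt d/48$. As $C\ge100$, we also get $100\ell\mu\le1$ and $\mu\le d^3/(600M)$. These imply the smallness conditions on $\mu$ and $\eta$ in Theorem 4.2, in rules b and c, and in the two lemmas.

Let $\bar\epsilon=15ML\eta/(4d^{3/2})$, which is the fixed point of the recurrence in Lemma 5.2. Note that $\bar\epsilon+3L\eta\le\epsilon_\infty$. Suppose that after $k$ epochs the loss is at most $(1-4d/(5M))^k\epsilon(Q_0)+\bar\epsilon$, as it is for $k=0$.

Go through the next epoch one update at a time. As long as all matrices so far, including the intermediate ones, have loss at most $\hat\epsilon$, the restart rules give (4.2) and Lemma 5.1 applies. By Step 1 of Lemma 5.2 the update then adds at most $3\eta$ to the loss. Hence the bound in 2, which is at most $\hat\epsilon$, holds throughout the epoch. Lemma 5.2 now gives the inductive hypothesis for $k+1$. This proves 1 and 2.

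For 3, go back to the beginning of the last completed epoch, at most $2L$ updates earlier. The residual at that time lies in rows that have all since been deleted. By Lemma 5.1, $A_t-Q_tR_t$ is therefore a sum of at most $2L$ matrices $\Gamma$, with some rows or columns removed or zero ones inserted. These operations do not increase the norm. ∎

*Applications.* Since $\|R_s\|\le(\|A_s\|+\|A_s-Q_sR_s\|)/\sqrt d$ and $4L\eta/\sqrt d\le1/12$, part 3 shows that bounded data have bounded residuals, and then that
$$\limsup_{t\to\infty}\|A_t-Q_tR_t\|\le5L\eta\,d^{-1/2}\limsup_{t\to\infty}\|A_t\|.$$

In a *sliding window* of $m\ge n$ rows, each step inserts a row and then deletes the oldest. Any $m$ consecutive steps form an epoch, with $L=2m$ and $N=0$. Rule b is always available, so every update costs $O(\ell mn)$ operations. If $\epsilon(Q_0)\le1-2d$, take $\hat\epsilon=1-d-2\mu$ and the least permitted $\ell$. The hypothesis of the theorem then holds when $\epsilon_\infty+2\mu\le d$, hence for all sufficiently small $\delta$, and part 2 becomes (1.1).

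**6. An Extremal Example.** The factor $m$ in (1.1) is natural, since an epoch has $2m$ updates. We show that the further factor $n$ is also needed.

**THEOREM 6.1.** *Let $m\ge n\ge2$ and $\kappa=\cos^{2n}(\pi/(n+1))$. There is a sequence of rows, any $m$ consecutive ones having rank $n$, with the following properties. Start the sliding window from an exact factorization, and use exact arithmetic and exact projections. For fixed $m,n,k$, as $\eta\to0$:*

1. *if $Q_0$ alone is multiplied by $1+\eta$, the loss after $k$ epochs is at least $\kappa^k\epsilon(Q_0)-O(\eta^2)$;*
2. *if instead $Q$ is multiplied by $1+\eta$ after every update, the loss after $k$ epochs is at least $4m(\kappa+\dots+\kappa^k)\eta-O(\eta^2)$.*

*Proof.* We first linearize the propagation of $E=Q^TQ-I$. Let $P_t$ project onto the range of $A_t$, assumed to have rank $n$. Over a fixed number of updates both $E$ and the residual are $O(\eta)$, so $Q_tQ_t^T=P_t+O(\eta)$.

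In one update let $Y$ consist of the first $n$ columns of $XW$, and let $T$ be the leading $n\times n$ block of $W$. Since $X^TX=I+\operatorname{diag}(E,0)$,
$$Y^TY=I+T^TET,\qquad Q^TY=T+O(\eta).$$
In a deletion, $Y^Te_i/\tau$ is an off-diagonal block of $W^TX^TXW$, and $|\tau|=1+O(\eta)$. Removing row $i$ therefore changes $Y$ by $O(\eta)$ and $Y^TY$ by $O(\eta^2)$. It follows that $H_t=Q_tE_tQ_t^T$ satisfies
$$H_{t+1}=P_{t+1}H_tP_{t+1}+O(\eta^2). \tag{6.1}$$
Each multiplication of $Q_t$ by $1+\eta$ adds $2\eta P_t+O(\eta^2)$ to $H_t$. Also $\|H_t\|=\epsilon(Q_t)+O(\eta^2)$.

Now put $\theta=\pi/(n+1)$. Let $a_0,\dots,a_{n-1}$ be a basis of $\mathbf R^n$, and continue the sequence by
$$\sum_{i=0}^n\cos(i\theta)\,a_{j+i}=0\qquad(j\ge0).$$
The first and last coefficients are nonzero, so any $n$ consecutive vectors form a basis. The data consist of blocks of $m$ rows, each block containing the next $n$ of the $a_j^T$ followed by $m-n$ zero rows.

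Inserting or deleting a zero row leaves $P_t$ unchanged. When the nonzero rows present are $a_j^T,\dots,a_{j+n-1}^T$, the range of $A_t$ consists of all vectors supported on these rows. Let $x^{(j)}$ be the one with entries $\sin\theta,\dots,\sin n\theta$. After $a_{j+n}^T$ is inserted, the range consists of the vectors on these $n+1$ rows that are orthogonal to $w=(\cos i\theta)_{i=0}^n$. The addition formula, together with $\sum_{i=0}^n\sin2i\theta=0$, gives
$$x^{(j)}=\cos\theta\;x^{(j+1)}+\sin\theta\;w,\qquad w^Tx^{(j+1)}=0.$$
Thus the new projector maps $x^{(j)}$ to $\cos\theta\;x^{(j+1)}$. The next projector, after the deletion of $a_j^T$, fixes $x^{(j+1)}$.

After normalization we have unit vectors $x_t$ in the range of $P_t$ with $P_{t+1}x_t=\gamma_tx_{t+1}$. Here $\gamma_t=\cos\theta$ for $n$ updates in each epoch, and $\gamma_t=1$ for the others. Let $t$ be the end of the $k$th epoch. By (6.1), a multiplication at time $s$ contributes to $x_t^TH_tx_t$, to first order,
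$$2\eta\|P_s\cdots P_tx_t\|^2\ge2\eta\,(x_s^TP_s\cdots P_tx_t)^2=2\eta\,(\gamma_s\cdots\gamma_{t-1})^2.$$
This is at least $2\eta\kappa^j$ if $s$ lies within the last $j$ epochs. Taking $s=0$ proves 1. Summing over the $2m$ updates of each epoch proves 2. ∎

Since $\kappa=1-\pi^2/n+O(n^{-2})$, part 1 shows that the fraction of the error removed in an epoch can be as small as a constant times $1/n$. As $k\to\infty$, the coefficient of $\eta$ in part 2 tends to $4m\kappa/(1-\kappa)$, which is asymptotic to $4mn/\pi^2$ for large $n$. For fixed $d$, both agree with (1.1) up to constant factors. This optimality concerns the propagation of perturbations of a given size. We do not claim that the local bound $\eta$ is best possible, or that round-to-nearest arithmetic attains (1.1).

Finally, some hypothesis such as the replacement of rows is needed. If $n=1$ and one nonzero row is kept while zero rows come and go, then $P_t$ is constant. By (6.1), the perturbations of part 2 then accumulate to $2t\eta$, to first order.
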